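\documentclass[10pt]{elsarticle}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,geometry}

\newtheorem{result}{Main Result}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\jsr}{\overline{\rho}}

\begin{document}
\begin{frontmatter}

\title{Intrinsic Stability: A Short Proof of Resilience to Bounded
Time-Varying Time-Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The elements of a real network act on outdated information about one another,
and this can destroy the network's stability. Reber and Webb showed that an
intrinsically stable network keeps its globally attracting fixed point under
all bounded time-varying time-delays. They extended this to switched networks
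with a shared fixed point, provided the matrices formed by mixing rows of the
network's Lipschitz matrices form a compact set and have spectral radius less
than one. Here we give a short, self-contained proof of these results,
including their convergence rates. We follow two orbits and note, for each
element, the time at which its exponentially weighted error peaks. The rows in
use at these times form a single matrix, and the geometric series of this
matrix bounds the error. The proof needs no Perron--Frobenius theory, no
common Lyapunov function, and no theorem on joint spectral radii.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Networks of neurons, power stations, and computers have a feature in common.
Each element updates its state using information from other elements, and this
information takes time to arrive. The resulting \emph{time-delays} can turn a
network that settles to an equilibrium into one that oscillates or diverges
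\cite{Sipahi}. Since delays are seldom known in advance and may change from
one moment to the next, it is useful to have stability criteria that do not
refer to them.

One such criterion is \emph{intrinsic stability}, which asks that a matrix of
Lipschitz constants of the network have spectral radius less than one.
Bunimovich and Webb showed that constant delays cannot destabilize a network
with this property \cite{BW0,BW1}. Reber and Webb \cite{RW} proved the same
for bounded delays that vary arbitrarily in time and found the rate of
convergence. Their most general theorem \cite[Main Result 3]{RW} treats
\emph{switched networks}, in which the update rule also varies, under a
spectral condition on all matrices obtained by mixing rows of the Lipschitz
matrices. A counterpart for random switching and stability in the mean is
given in \cite{CMRW}.

The proof in \cite{RW} rests on a theorem of Blondel and Nesterov \cite{BN}
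about matrices with independent rows and on a spectral theory of constant
delays \cite{BW1}. A shorter proof can be assembled from the literature. One
first constructs a weighted maximum norm in which all the update rules
contract, for instance by the method of Kozyakin \cite{Koz}, and then argues
by induction on time as in the theory of asynchronous iterations
\cite{CM,Baudet,BT,FJ}. In both proofs the essential work is to pass from a
hypothesis on each matrix separately to control of all the matrices at once.

The purpose of this paper is to show that this passage can be skipped. Given
two orbits and a finite time interval, the weighted error of each element
peaks at some time. To estimate the peak of the $i^{th}$ element we need only
the $i^{th}$ row of the Lipschitz matrix in use at that time. These rows form
one matrix $B$, to which the hypothesis applies directly, and the vector $\uu$
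of peaks satisfies
\[
\uu\preceq\delta\one+\lambda^{-1}B\uu,
\]
where $\delta$ is the initial distance between the orbits and
$\lambda>\rho(B)$. Solving for $\uu$ gives the theorem (see Main Results
\ref{single} and \ref{switched}). For an infinite family of update rules we
assume that the Lipschitz matrices are bounded and that the spectral condition
holds uniformly. This covers the compactness used in the proof in \cite{RW},
and without such an assumption the theorem is false (see Example
\ref{ex:needed}).

Taking componentwise maxima along an orbit and inverting a gain matrix is the
classical \emph{small-gain} argument (see \cite{Vid} and
\cite[Corollary 7]{DRW}), and exponential weights are a standard part of that
theory \cite{DV}. Choosing one row for each index is familiar from dynamic
programming \cite{Veinott}. What we add, and have not seen elsewhere, is to
let the peak times of the orbit choose the rows of the gain matrix.

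In Section \ref{sec:2} we recall dynamical networks and intrinsic stability,
and in Section \ref{sec:3} we describe how delays are added. Section
\ref{sec:4} states the result for a single network and Section \ref{sec:5} the
result for switched networks. Section \ref{sec:6} compares our argument with
earlier ones, and Section \ref{sec:7} has closing remarks. All of the proof is
in the Appendix.

\section{Dynamical Networks}\label{sec:2}

Our definitions follow \cite{RW}. We write $\preceq$ for the entrywise order,
$\one$ for the vector of ones, $\rho$ for the spectral radius, and $\|\cdot\|$
for the maximum norm and the matrix norm it induces.

\begin{definition}\textbf{\emph{(Dynamical Network)}}
Let $(X_1,d_1),\dots,(X_n,d_n)$ be nonempty complete metric spaces, and give
their product $X$ the metric $d_{max}(\x,\y)=\max_i d_i(x_i,y_i)$. A
\emph{dynamical network} $(F,X)$ is a continuous map $F:X\to X$, with
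components $F_i:X\to X_i$.
\end{definition}

\begin{definition}\textbf{\emph{(Lipschitz Matrix and Intrinsic Stability)}}
A nonnegative matrix $A=[a_{ij}]\in\R^{n\times n}$ is a \emph{Lipschitz
matrix} of $(F,X)$ if
\begin{equation}\label{lip}
d_i(F_i(\x),F_i(\y))\le\sum_{j=1}^n a_{ij}\,d_j(x_j,y_j)
\quad\text{for all }\x,\y\in X\text{ and }1\le i\le n.
\end{equation}
The network is \emph{intrinsically stable} if it has a Lipschitz matrix with
$\rho(A)<1$.
\end{definition}

Note that a nonnegative matrix $A$ is a Lipschitz matrix of the linear network
$\z\mapsto A\z$ on $\R^n$. A nonlinear example, taken from \cite{RW}, is the
following.

\begin{example}\label{ex:cgn}\textbf{\emph{(Cohen--Grossberg Neural Network)}}
On $\R^2$ let
\[
G(\x)=\begin{bmatrix}\frac15x_1-\frac34\tanh x_2\\[2pt]
\frac15x_2+\frac34\tanh x_1\end{bmatrix},
\quad\text{which has the Lipschitz matrix}\quad
A=\begin{bmatrix}\frac15&\frac34\\[2pt]\frac34&\frac15\end{bmatrix}.
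\]
As $\rho(A)=0.95$, this network is intrinsically stable.
\end{example}

\section{Networks with Constant Time-Delays}\label{sec:3}

A delayed network has to remember its recent states. For an integer $L\ge0$
let $X_L=X^{L+1}$, again with the maximum metric. The coordinate $x_{i,\ell}$
of a point in $X_L$ is the state of the $i^{th}$ element $\ell$ steps ago. For
$\x\in X$ we let $E_L(\x)=(\x,\dots,\x)\in X_L$.

\begin{definition}\label{def:delay}\textbf{\emph{(Delayed Network)}}
Let $\mathbb{D}$ be the set of $n\times n$ matrices with entries in
$\{0,\dots,L\}$. For $D=[\tau_{ij}]\in\mathbb{D}$ the \emph{delayed version}
$F_D:X_L\to X_L$ of $F$ is given by
\[
(F_D(\x))_{i,0}=F_i(x_{1,\tau_{i1}},\dots,x_{n,\tau_{in}})
\quad\text{and}\quad
(F_D(\x))_{i,\ell}=x_{i,\ell-1}\quad\text{for }1\le\ell\le L.
\]
\end{definition}

We write $A_D$ for the matrix of the delayed version of $\z\mapsto A\z$. If
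$A$ is a Lipschitz matrix of $F$ then $A_D$ is a Lipschitz matrix of $F_D$,
since its first $n$ rows express \eqref{lip} with delayed arguments and its
other rows express the copying of coordinates. When every delay equals $L$ the
matrix $A_D$ is
\[
A_L=\begin{bmatrix}\mathbf{0}_{n\times nL}&A\\
\mathbf{I}_{nL\times nL}&\mathbf{0}_{nL\times n}\end{bmatrix}.
\]

\section{Networks with Time-Varying Time-Delays}\label{sec:4}

To let the delays change we allow a different map to act at each step.

\begin{definition}\textbf{\emph{(Switched Network)}}
A \emph{switched network} $(M,X)$ is a nonempty set $M$ of dynamical networks
on $X$, each with a chosen Lipschitz matrix. These matrices form its
\emph{Lipschitz set} $S$. An \emph{instance} is a sequence
$\{F^{(k)}\}_{k=1}^\infty$ in $M$, for which we write
$\mathscr{F}^k=F^{(k)}\circ\dots\circ F^{(1)}$. The \emph{delayed switched
network} $(M_d,X_L)$ and its Lipschitz set are
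\[
M_d=\{F_D: F\in M,\ D\in\mathbb{D}\}\quad\text{and}\quad
S_d=\{A_D: A\in S,\ D\in\mathbb{D}\}.
\]
\end{definition}

A point is a \emph{globally attracting fixed point} of an instance if every
map in the instance fixes it and every orbit converges to it. Rates of
convergence are measured by the following quantity of Rota and Strang
\cite{RS}.

\begin{definition}\textbf{\emph{(Joint Spectral Radius)}}
For a bounded set $S$ of square matrices,
\[
\jsr(S)=\limsup_{k\to\infty}\ \sup\big\{\|A^{(k)}\cdots A^{(1)}\|^{1/k}:
A^{(1)},\dots,A^{(k)}\in S\big\}.
\]
\end{definition}

Iterating \eqref{lip} shows that the distance between two orbits of an
instance is $O(\mu^k)$ for every $\mu>\jsr(S)$, which is the observation
behind \cite[Main Result 1]{RW}. We will not need it, as we estimate orbits
directly. Our first result is Main Result 2 of \cite{RW}, with the rate made
explicit.

\begin{result}\label{single}
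\textbf{\emph{(Intrinsic Stability and Time-Varying Time-Delays)}}
Let $(F,X)$ have a Lipschitz matrix $A$ with $\rho(A)<1$, let $M=\{F\}$, and
let $L\ge0$. Then $F$ has a fixed point $\x^*$, and $E_L(\x^*)$ is a globally
attracting fixed point of every instance of $(M_d,X_L)$. Moreover,
\[
\jsr(S_d)=\rho(A_L)=\rho(A)^{1/(L+1)}<1.
\]
\end{result}

For the network in Example \ref{ex:cgn}, with arbitrary delays of at most five
steps, this gives the rate $0.95^{1/6}\approx0.991$.

\section{Switched Networks and Row-Independence}\label{sec:5}

When the update rule varies along with the delays, the relevant matrices are
the following.

\begin{definition}\textbf{\emph{(Row-Independence Closure)}}
For $S\subset\R^{n\times n}$, the set $RI(S)$ consists of all matrices $B$
such that, for each $i$, the $i^{th}$ row of $B$ is the $i^{th}$ row of some
matrix in $S$.
\end{definition}

Our second result contains Main Result 3 of \cite{RW}, which consists of part
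(ii) and the inequalities in part (iii).

\begin{result}\label{switched}
\textbf{\emph{(Intrinsic Stability of Delayed Switched Networks)}}
Let $(M,X)$ be a switched network whose Lipschitz set $S$ is bounded and
satisfies
\[
r:=\sup_{B\in RI(S)}\rho(B)<1.
\]
Then the following hold for every $L\ge0$.
\begin{enumerate}
\item[(i)] If $r^{1/(L+1)}<\mu<1$, there is a constant $C$, depending only on
$S$, $L$, and $\mu$, such that every instance of $(M_d,X_L)$ satisfies
\[
d_{max}(\mathscr{F}^k(\x),\mathscr{F}^k(\y))\le C\mu^k\,d_{max}(\x,\y)
\quad\text{for all }\x,\y\in X_L\text{ and }k\ge1.
\]
\item[(ii)] If every $F\in M$ fixes $\x^*$, then $E_L(\x^*)$ is a globally
attracting fixed point of every instance of $(M_d,X_L)$.
\item[(iii)] $\displaystyle\jsr(S_d)\le\sup_{B\in RI(S)}\rho(B_L)
=r^{1/(L+1)}<1$, and the first inequality is an equality if $S=RI(S)$.
\end{enumerate}
\end{result}

If $RI(S)$ is compact, for instance if $M$ is finite, then the suprema are
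maxima by continuity of $\rho$, and the hypothesis says exactly that
$\rho(B)<1$ for all $B\in RI(S)$. This is the condition in \cite{RW}.
Compactness does not appear in the statement given there, but the proof uses it
when it applies \cite{BN}, which requires closed and bounded sets of rows. It
cannot simply be dropped.

\begin{example}\label{ex:needed}\textbf{\emph{(Infinite Lipschitz Sets)}}
Consider, with all delays zero, the two families of linear maps
\[
F^{(k)}(x)=\frac{k(k+2)}{(k+1)^2}\,x\ \text{ on }\R
\qquad\text{and}\qquad
F^{(k)}(\x)=\begin{bmatrix}0&4^k\\0&\frac12\end{bmatrix}\x\ \text{ on }\R^2,
\qquad k\ge1.
\]
In each case $S=RI(S)$, every matrix has spectral radius less than one, and
the origin is a shared fixed point. In the first, $S$ is bounded but $r=1$,
and $\mathscr{F}^k(1)=\frac{k+2}{2(k+1)}\to\frac12$. In the second,
$r=\frac12$ but $S$ is unbounded, and $\mathscr{F}^k(0,1)=(2^{k+1},2^{-k})$.
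In neither case is the origin globally attracting.
\end{example}

\begin{example}\label{ex:switch}
\textbf{\emph{(Switched Cohen--Grossberg Network)}}
As in \cite{RW}, let $M=\{G,H\}$ with $G$ from Example \ref{ex:cgn} and
\[
H(\x)=\begin{bmatrix}\frac7{10}x_1+\frac14\tanh x_2\\[2pt]
\frac7{10}x_2+\frac14\tanh x_1\end{bmatrix},
\quad\text{so that}\quad
S=\left\{\begin{bmatrix}\frac15&\frac34\\[2pt]\frac34&\frac15\end{bmatrix},
\begin{bmatrix}\frac7{10}&\frac14\\[2pt]\frac14&\frac7{10}\end{bmatrix}\right\}.
\]
Every row of every $B\in RI(S)$ sums to $0.95$, so $r=0.95$. Hence all orbits
converge to the origin under any switching and any bounded delays.
\end{example}

\section{Analytical Considerations}\label{sec:6}

We now describe what the proof in the Appendix saves over other approaches.

\medskip\noindent\emph{The original proof.}
The argument in \cite{RW} works with the matrices $A_D$ of size $n(L+1)$. It
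shows that adding delays commutes with taking the row-independence closure,
applies the Blondel--Nesterov theorem to the enlarged set, and then compares
the numbers $\rho(A_D)$ using results from \cite{BW1}. We use none of these
steps. In fact the Blondel--Nesterov formula $\jsr(S)=\sup_{A\in S}\rho(A)$,
for a bounded nonnegative set $S=RI(S)$, follows from Main Result
\ref{switched}(iii) by taking $L=0$ and rescaling $S$.

\medskip\noindent\emph{Weighted maximum norms.}
Given $r<\lambda<1$ and a positive vector $\mathbf{v}$ with
$A\mathbf{v}\preceq\lambda\mathbf{v}$ for all $A\in S$, an induction on time
gives the rate $\lambda^{1/(L+1)}$. This is well known for asynchronous
iterations \cite{BT,FJ}. For a single matrix one can take
$\mathbf{v}=(\lambda I-A)^{-1}\one$, so for Main Result \ref{single} alone
that argument is about as short as ours. For a family of matrices the
existence of $\mathbf{v}$ is the real difficulty. The method of \cite{Koz}
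perturbs to positive matrices, chooses one of maximal spectral radius, takes
its Perron vector, and uses strict monotonicity of the spectral radius to show
that no exchange of rows improves on it. Policy improvement \cite{Veinott}
also proceeds by exchanging rows until an extremal matrix is reached. Our
proof has no such stage and never compares two members of $RI(S)$. It treats a
switched network in the same few lines as a single one.

\medskip\noindent\emph{Small-gain arguments.}
If the gain matrix is fixed in advance, as in \cite[Corollary 7]{DRW}, the
direct approach is to choose one that dominates every matrix in $S$. This
loses too much. In Example \ref{ex:switch} the entrywise maximum of $S$ has
spectral radius $1.45$, although $r=0.95$. Choosing the gain matrix after the
peaks are known removes this loss.

\section{Conclusion}\label{sec:7}

The resilience of intrinsically stable networks to bounded delays comes down
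to one linear inequality for the peaks of the error. This point of view also
explains the two features of the theorem. The set $RI(S)$ appears because
different elements may peak at different times, and the exponent $1/(L+1)$
appears because an update looks back at most $L+1$ steps. When $S\ne RI(S)$
the argument, like that of \cite{RW}, gives only an upper bound on
$\jsr(S_d)$. It would be interesting to know when this bound is attained.

\section{Appendix}

We prove Main Result \ref{switched} first and then deduce Main Result
\ref{single}.

\subsection{Appendix A}

\begin{proof}[Proof of Main Result \ref{switched}]
(i) Let $\lambda=\mu^{L+1}$, so that $r<\lambda<1$. For $B\in RI(S)$ the
series $(\lambda I-B)^{-1}=\sum_{m\ge0}\lambda^{-m-1}B^m$ converges, so this
inverse is nonnegative. The constant
\[
C=\sup_{B\in RI(S)}\|(\lambda I-B)^{-1}\|
\]
is finite by Cramer's rule, since the entries of $B$ are bounded and
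$|\det(\lambda I-B)|\ge(\lambda-r)^n$.

Fix an instance, whose $k^{th}$ map is the version of $F^{(k)}\in M$ with
delays $\tau^{(k)}_{ij}$, and let $A^{(k)}\in S$ be the Lipschitz matrix of
$F^{(k)}$. By Definition \ref{def:delay} the orbit of $\x\in X_L$ has the form
$\mathscr{F}^k(\x)=(\x^k,\x^{k-1},\dots,\x^{k-L})$ for a sequence
$\{\x^k\}_{k\ge-L}$ in $X$ with $\x=(\x^0,\dots,\x^{-L})$, and likewise for
$\y$. Put $e_i(k)=d_i(x_i^k,y_i^k)$ and $\delta=d_{max}(\x,\y)$. Then
$e_i(k)\le\delta$ for $k\le0$, and \eqref{lip} gives
\begin{equation}\label{error}
e_i(k)\le\sum_{j=1}^n a^{(k)}_{ij}\,e_j\big(k-1-\tau^{(k)}_{ij}\big)
\quad\text{for }k\ge1.
\end{equation}

Fix $K\ge1$. For each $i$ let $k_i$ be a time at which the \emph{peak}
\[
u_i=\max_{-L\le k\le K}\mu^{-k}e_i(k)
\]
is attained. If $k_i\le0$ then $u_i\le\delta$. If $k_i\ge1$ then
\eqref{error} and the bound $e_j(k)\le\mu^ku_j$ give
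\[
u_i\le\sum_{j=1}^n a^{(k_i)}_{ij}\,\mu^{-1-\tau^{(k_i)}_{ij}}\,u_j
\le\lambda^{-1}\sum_{j=1}^n a^{(k_i)}_{ij}\,u_j .
\]
Let $B\in RI(S)$ be the matrix whose $i^{th}$ row is that of $A^{(k_i)}$, or
that of $A^{(1)}$ if $k_i\le0$. The two cases together give
\[
\uu\preceq\delta\one+\lambda^{-1}B\uu,\quad\text{that is,}\quad
(\lambda I-B)\uu\preceq\lambda\delta\one.
\]
Multiplying by the nonnegative matrix $(\lambda I-B)^{-1}$ shows that
$u_i\le C\lambda\delta$ for all $i$. Hence
\[
e_i(K-\ell)\le\mu^{K-\ell}\,C\lambda\delta\le C\mu^K\delta
\quad\text{for }0\le\ell\le L,
\]
which is (i) at time $K$.

\smallskip
(ii) By Definition \ref{def:delay} every map in $M_d$ fixes $E_L(\x^*)$. Now
take $\y=E_L(\x^*)$ in (i).

\smallskip
(iii) Apply (i), with $\y=\mathbf{0}$, to the linear maps $\z\mapsto A\z$ for
$A\in S$. This shows that every product of $k$ matrices from $S_d$ has norm at
most $C\mu^k$. So $\jsr(S_d)\le\mu$, and letting $\mu$ decrease gives
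$\jsr(S_d)\le r^{1/(L+1)}$. Next, $B_L$ sends $(\z_0,\dots,\z_L)$ to
$(B\z_L,\z_0,\dots,\z_{L-1})$, so $(B_L)^{L+1}=\mathrm{diag}(B,\dots,B)$ and
$\rho(B_L)=\rho(B)^{1/(L+1)}$. Finally, if $S=RI(S)$ then each such $B_L$
lies in $S_d$, and $\|(B_L)^k\|\ge\rho(B_L)^k$ gives
$\jsr(S_d)\ge\rho(B_L)$.
\end{proof}

\subsection{Appendix B}

\begin{proof}[Proof of Main Result \ref{single}]
Here $S=\{A\}=RI(S)$ and $r=\rho(A)$. Main Result \ref{switched}(i), with
delay bound zero and $\y=F(\x)$, shows that consecutive iterates $F^k(\x)$ and
$F^{k+1}(\x)$ are at distance $O(\mu^k)$ for some $\mu<1$. As $X$ is complete
and $F$ is continuous, these iterates converge to a fixed point $\x^*$. The
remaining claims are parts (ii) and (iii).
\end{proof}

\end{document}
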